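# A Quartic Law for Long Steps and a Rate Lower Bound for Inertial Extragradient-Like Methods with Prescribed Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial extragradient-like method of Kumam and Muangchoo (Axioms, 2020) may reset its step size to an arbitrary positive number. We study how often such long steps can occur. Our setting has nonnegative steps fixed in advance, a corrector-to-predictor step ratio in a fixed interval $[\mu,1]$ with $\mu>0$, and inertia bounded away from one. If the iterates are bounded for every monotone $L$-Lipschitz operator with a zero, then steps of length at least $\Lambda/L$ have upper density $O(\Lambda^{-4})$. The exponent is sharp: for unconstrained problems, a constant step ratio and constant inertia below $1/3$, weak convergence holds when each such step follows a run of order $\Lambda^4$ sufficiently short constant steps. The same construction shows that no schedule in this setting improves the worst-case last-iterate residual $N^{-1/2}$. This covers the methods of Popov and Korpelevich, already on unconstrained convex–concave saddle problems with bilinear coupling.

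**Keywords:** equilibrium problem; monotone operator; extragradient method; long step sizes; lower bound

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$, and let $f:\mathbb H\times\mathbb H\to\mathbb R$ vanish on the diagonal. The equilibrium problem [1,2] is

$$\text{find } p\in C \text{ such that } f(p,v)\ge 0 \text{ for all } v\in C. \tag{1}$$

The choice $f(u,v)=\langle F(u),v-u\rangle$ gives a variational inequality, which for $C=\mathbb H$ is the equation $F(p)=0$.

Korpelevich's extragradient method [3] was extended to (1) by Tran et al. [4], and Popov's method [5] by Lyashko and Semenov [6]. Kumam and Muangchoo [7] added inertia, a shorter corrector step and variable step sizes:

$$\begin{cases}\rho_n=u_n+\wp_n(u_n-u_{n-1}),\\ v_n=\arg\min\{\lambda_nf(v_{n-1},y)+\frac12\|\rho_n-y\|^2:y\in C\},\\ u_{n+1}=\arg\min\{\mu\lambda_nf(v_n,y)+\frac12\|\rho_n-y\|^2:y\in C\}.\end{cases} \tag{2}$$

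Their rule either keeps $\lambda_n$ below a cap $\sigma$ or resets it to an arbitrary $\lambda_0>0$. Their first experiment has $\lambda_0>\sigma$, whereas their proof uses $\lambda_n\le\sigma$ throughout. This suggests asking how many long steps (2) can tolerate, and whether it can profit from them.

Sharp thresholds for related one-call methods, such as [8], concern constant steps. In convex minimization, occasional long steps accelerate gradient descent [9,10]. For monotone Lipschitz operators, constant steps give a last-iterate residual $O(N^{-1/2})$ [11–13]. The matching lower bounds of Golowich et al. [14,15] use affine operators and treat stationary methods or extragradient steps below $1/L$. Unconstrained biaffine examples cannot remove this restriction, since Wu et al. [16] accelerated the extragradient method to $O(N^{-2/3+\varepsilon})$ on such problems with power-law step sizes.

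In this paper, we use nonlinear examples to treat all prescribed schedules of the form (6) below, with no upper bound on the steps. We prove three results.

- Boundedness on all solvable monotone $L$-Lipschitz problems forces the steps with $L\lambda_n\ge\Lambda$ to have upper density $O(\Lambda^{-4})$ (Theorem 1).
- Every such schedule has worst-case last-iterate residual of order at least $N^{-1/2}$ (Theorem 2).
- The exponent four is attained when $C=\mathbb H$, the step ratio is constant and the inertia is a constant below $1/3$ (Theorem 3).

Our examples contain slow rotations, as in [14]. Overshooting by a long step was used against gradient descent by Kornowski and Shamir [17], and Ma and Chen [18] chain several long steps in new directions. The new ingredient here is a combination of rotations that first crosses a hyperplane at a prescribed iteration. A convex penalty then passes the overshoot to the next stage and disconnects the previous one.

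The examples satisfy the assumptions made in [7]:

- $(f_1)$ $f(u,v)\ge0$ implies $f(v,u)\le0$ on $C$;
- $(f_2)$ $f(u,w)\le f(u,v)+f(v,w)+c_1\|u-v\|^2+c_2\|v-w\|^2$ on $C$;
- $(f_3)$ $f(\cdot,z)$ is weakly sequentially upper semicontinuous on $C$ for each $z\in C$;
- $(f_4)$ each $f(u,\cdot)$ is convex and subdifferentiable.

Section 2 collects auxiliary facts, and Section 3 proves the three theorems. Section 4 applies them to Korpelevich's method, and Section 5 examines particular schedules.

## 2. Preliminaries

From now on, $C=\mathbb H$ and $f(u,v)=\langle F(u),v-u\rangle$. Let $\mathcal F_L$ be the class of operators

$$F=A+\tfrac L2(I-P_Q) \tag{3}$$

on products $\mathcal X\times\mathcal Y$ of real Hilbert spaces. Here $A(x,y)=(B^*y,-Bx)$ with $\|B\|\le L/2$, and $Q=Q_1\times Q_2$ is closed, convex and contains $0$. Thus $F=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$ for the convex–concave function

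$$\mathcal L(x,y)=\tfrac L4\operatorname{dist}^2(x,Q_1)+\langle Bx,y\rangle-\tfrac L4\operatorname{dist}^2(y,Q_2). \tag{4}$$

The class is closed under countable orthogonal direct sums and under the dilations $F\mapsto RF(\cdot/R)$, $R>0$.

**Lemma 1.** *Every $F\in\mathcal F_L$ is monotone and $L$-Lipschitz, with $F(0)=0$. If $F$ is a direct sum of finite-dimensional members of $\mathcal F_L$, then $(f_1)$–$(f_4)$ hold with $c_1=c_2=L/2$.*

**Proof.** The operator $A$ is skew, and $I-P_Q$ is monotone and nonexpansive. This gives every assertion except $(f_3)$. Let $v_n\rightharpoonup v$. Each finite-dimensional component converges and $\{F(v_n)\}$ is bounded, so $F(v_n)\rightharpoonup F(v)$. By monotonicity,
$$f(v_n,z)\le\langle F(v_n),z-v\rangle+\langle F(v),v-v_n\rangle\to f(v,z).\qquad\square$$

The next estimate follows the idea of the transportation formula for enlargements [19].

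**Lemma 2.** *If $F:\mathbb H\to\mathbb H$ is monotone and $1$-Lipschitz, then*
$$\Big\|F\Big(\frac{x+y}2\Big)-\frac{F(x)+F(y)}2\Big\|^2\le\langle F(x)-F(y),x-y\rangle .$$

**Proof.** Put $\bar x=(x+y)/2$, $\bar g=(F(x)+F(y))/2$ and $r=F(\bar x)-\bar g$. Averaging the monotonicity inequalities for $(z,x)$ and $(z,y)$ gives
$$\langle F(z)-\bar g,z-\bar x\rangle\ge-\tfrac14\langle F(x)-F(y),x-y\rangle.$$
For $z=\bar x-r/2$, the left side is at most $-\|r\|^2/4$. □

**Lemma 3** ([20])**.** *Let $\Omega\subset\mathbb H$ be nonempty. If $\|u_n-p\|$ converges for every $p\in\Omega$ and all weak sequential cluster points of $\{u_n\}$ lie in $\Omega$, then $\{u_n\}$ converges weakly to a point of $\Omega$.*

**Lemma 4.** *Let $c_0=1/400$ and $X\ge0$. There are a finitely supported probability measure $\nu$ on $[0,1]$ and a real function $\phi$ with $|\phi|\le1$ such that $h(x)=\int\phi(\xi)\sin(\xi x)\,d\nu(\xi)$ satisfies, for $x\in[0,X]$,*
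$$h'(x)\ge c_0\ \text{ if } x\ge X-1,\qquad h(x)\le h(X)-c_0\ \text{ if } x\le X-\tfrac12. \tag{5}$$

**Proof.** For $X\le100$, take $\phi=1$ and the point mass at $1/100$. Then $h'\ge1/200$ on $[0,X]$.

For $X>100$, first take Lebesgue measure and $\phi(\xi)=\sin(\xi(X+1))$. With $\operatorname{sinc}y=\sin y/y$,
$$2h(x)=\operatorname{sinc}(X+1-x)-\operatorname{sinc}(X+1+x).$$
On $[1,2]$ we have $-\operatorname{sinc}'\ge(\sin1-\cos1)/4>0.07$. Also $\operatorname{sinc}1>0.84$, and $\operatorname{sinc}y\le2/3$ for $y\ge3/2$. For $y\ge100$, both $|\operatorname{sinc}y|$ and $|\operatorname{sinc}'y|$ are at most $0.02$. Hence (5) holds with $1/40$ in place of $c_0$. Passing to the uniform measure on a fine grid changes $h$ and $h'$ arbitrarily little on $[0,X]$. □

## 3. Main Results

Fix $\mu\in(0,1]$ and $\wp\in[0,1)$. A *schedule* is a sequence of triples satisfying

$$\lambda_n\ge0,\qquad \mu\lambda_n\le\alpha_n\le\lambda_n,\qquad 0\le\wp_n\le\wp. \tag{6}$$

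It may depend on $L$ and on the planned number of iterations, but not on the iterates.

---

**Algorithm 1** Inertial extragradient-like method with a prescribed schedule.

**Step 1:** Choose $u_{-1}=u_0=v_0\in\mathbb H$ and set $n=0$.

**Step 2:** Put $\rho_n=u_n+\wp_n(u_n-u_{n-1})$. If $n\ge1$, put $v_n=\rho_n-\lambda_nF(v_{n-1})$.

**Step 3:** Put $u_{n+1}=\rho_n-\alpha_nF(v_n)$, increase $n$ by one and return to Step 2.

---

For $\alpha_n=\mu\lambda_n$, this is (2). Dividing $F$ by $L$ and multiplying the steps by $L$ leaves the iterates unchanged, so we take $L=1$ in the lemmas and proofs of this section. Unless stated otherwise, the positive constants $c$ and $M$, and those implied by $O(\cdot)$, $\lesssim$ and $\gtrsim$, depend only on $\mu$ and $\wp$.

For the lower bounds, we may enlarge $\wp$ so that $\wp\ge1/2$. In Lemmas 5–8, fix $N\ge1$ and set $\lambda_n=\alpha_n=\wp_n=0$ for $n\ge N$. This preserves $u_N$ and gives $v_N=u_N$. Define

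$$t_n=\sum_{j<n}\alpha_j,\qquad S(s,e)=\sum_{n=s}^e(1+\lambda_n^2),\qquad S=S(0,N),$$
$$\bar V=\frac1{1-\wp}+\frac2\mu,\qquad K=1600(\bar V+1).$$

Call $e\in\{0,\dots,N\}$ a *peak* if

$$\lambda_n\le\lambda_e+|t_n-t_e|/K\quad\text{for all } 0\le n\le N. \tag{7}$$

Let $q(\Lambda)$ be the number of peaks $e$ with $\Lambda\le\lambda_e<2\Lambda$.

**Lemma 5.** *For $\Lambda>0$ and $\Lambda_j=2^j\Lambda$,*
$$\sum_{n:\,\lambda_n\ge\Lambda}\lambda_n^2\lesssim\sum_{j\ge0}q(\Lambda_j)\Lambda_j^2 .$$

**Proof.** Assign to each $n$ an index $e$ maximizing $\lambda_e-|t_e-t_n|/K$. By the triangle inequality, $e$ is a peak. Moreover, $\lambda_n\le\lambda_e$ and $|t_n-t_e|\le K\lambda_e$.

For the indices assigned to $e$, the disjoint intervals $[t_n,t_{n+1})$ therefore lie in an interval of length $(2K+1)\lambda_e$. Hence their steps satisfy $\sum\lambda_n^2\le(2K+1)\lambda_e^2/\mu$. Sum over the peaks with $\lambda_e\ge\Lambda$. □

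We next follow a slow rotation over a stage $0\le s\le n\le e\le N$. Put
$$\omega=\eta\,S(s,e)^{-1/2},\qquad 0<\eta\le\tfrac12.$$
The implied constants in Lemmas 6 and 7 do not depend on $\eta$.

Given $\theta\in[0,2/\mu]$, define complex functions of $\xi\in[0,1]$ by $\hat u_s=1$, a constant $\hat u_{s-1}\in\{0,1\}$, and

$$\begin{gathered}\hat d_n=\hat u_n-\hat u_{n-1},\qquad \hat\rho_n=\hat u_n+\wp_n\hat d_n,\qquad \hat u_{n+1}=\hat\rho_n+\mathrm i\omega\xi\alpha_n\hat v_n,\\ \hat v_s=\hat\rho_s+\theta,\qquad \hat v_n=\hat\rho_n+\mathrm i\omega\xi\lambda_n\hat v_{n-1}\quad(n>s).\end{gathered} \tag{8}$$

Write $U_n=\hat u_n(0)$ and $V_n=\hat v_n(0)$. Then $1\le V_n\le\bar V$. The sequence $V_n$ is nondecreasing for $n\ge s+1$, and for $n\ge s$ if $\theta=0$.

Following the inertial weights of [21], let
$$\beta_n=1+\wp_{n+1}+\wp_{n+1}\wp_{n+2}+\cdots\in[1,(1-\wp)^{-1}],$$
and put
$$x_n=\omega\sum_{j=s}^{n-1}\beta_j\alpha_j,\qquad Y=1+\wp_s\beta_s\hat d_s\ge1.$$

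**Lemma 6.** *If $\eta$ is sufficiently small, then, uniformly for $s\le n\le e$ and $\xi\in[0,1]$,*
$$\hat v_n=V_n\exp(\mathrm i\xi x_n)+O(\eta), \tag{9}$$
$$\operatorname{Im}\hat u_n=Y\sin(\xi x_n)+O(\eta),\qquad \operatorname{Im}\hat v_n=Y\sin(\xi x_n)+O(\eta). \tag{10}$$

**Proof.** Put $\hat y_j=\hat u_j+\wp_j\beta_j\hat d_j$. Since $\beta_j=1+\wp_{j+1}\beta_{j+1}$,
$$\hat d_{j+1}=\wp_j\hat d_j+\mathrm i\omega\xi\alpha_j\hat v_j,\qquad \hat y_{j+1}=\hat y_j+\mathrm i\omega\xi\beta_j\alpha_j\hat v_j,\qquad \hat y_s=Y. \tag{11}$$
At $\xi=0$, this gives $|V_j-Y|\lesssim\wp^{j-s}$. Define $\epsilon_j=\omega\sum_{l=s}^j\wp^{j-l}\lambda_l$. Then $\omega\lambda_j\le\epsilon_j$, and Young's convolution inequality gives $\sum_{j=s}^e\epsilon_j^2\lesssim\eta^2$.

Assume inductively that $|\hat v_j|\le\bar V+1$ for $s\le j<n$. For $j\le n$, (11) gives $\hat d_j=\hat d_j(0)+O(\epsilon_j)$, and hence
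$$\hat u_j-\hat y_j=U_j-Y+O(\epsilon_j),\qquad \hat v_j-\hat y_j=V_j-Y+O(\epsilon_j). \tag{12}$$
For $j<n$, it follows that $|\hat y_j|\lesssim1$ and
$$|\hat y_{j+1}-\exp(\mathrm i\omega\xi\beta_j\alpha_j)\hat y_j|\lesssim\omega\lambda_j(\wp^{j-s}+\epsilon_j).$$
By Cauchy–Schwarz, these errors sum to $O(\eta)$. Thus $\hat y_n=Y\exp(\mathrm i\xi x_n)+O(\eta)$, and imaginary parts in (12) give (10). Also,
$$|V_n-Y|\,|\exp(\mathrm i\xi x_n)-1|\lesssim\wp^{n-s}(n-s)\eta\lesssim\eta,$$
so (12) gives (9). For small $\eta$, this implies $|\hat v_n|\le\bar V+1$ and closes the induction. □

At a peak, the predictor can be separated from all earlier predictors of the stage.

**Lemma 7.** *Let $e>s$ be a peak, and suppose that $\theta=0$ or $t_e-t_{s+1}\ge K\lambda_e$. Take $\nu$ and $\phi$ from Lemma 4 with $X=x_e$, and put $\ell(w)=\int\phi\operatorname{Im}w\,d\nu$. If $\eta$ is sufficiently small, then*
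$$\ell(\hat v_e)-\ell(\hat v_n)\ge\frac{c_0\mu}{12}\,\omega\lambda_e\qquad(s\le n<e). \tag{13}$$

**Proof.** By (10), both $\ell(\hat u_j)$ and $\ell(\hat v_j)$ equal $Yh(x_j)+O(\eta)$. If $x_n\le X-1/2$, the left side of (13) is at least $c_0/2$ by (5). This suffices, because $\omega\lambda_e\le1$.

Suppose now that $x_n>X-1/2$. By (9),
$$\psi_j:=\int\xi\phi\operatorname{Re}\hat v_j\,d\nu=V_jh'(x_j)+O(\eta).$$
Thus $|\psi_j|\le\bar V+1$ always, and $\psi_j\ge c_0/2$ when $x_j\ge X-1$. By (11),
$$\ell(\hat d_{j+1})=\wp_j\ell(\hat d_j)+\omega\alpha_j\psi_j. \tag{14}$$

We claim that $\ell(\hat d_j)\ge0$ for $n\le j\le e$. If $X\le1$, this follows from (14) and $\ell(\hat d_s)=0$. Otherwise, let $j_1$ be the first index with $x_j\ge X-1$, and let $j_2\le n$ be the first with $x_j>X-1/2$. The increments of $x_j$ are $O(\eta)$, so $x_{j_2}-x_{j_1}\ge1/4$. By (5), $\ell(\hat u_{j_2})>\ell(\hat u_{j_1})$. Hence $\ell(\hat d_j)>0$ for some $j\in(j_1,j_2]$, and (14) keeps the later values nonnegative.

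The claim gives $\ell(\hat\rho_{j+1})\ge\ell(\hat\rho_j)+\omega\alpha_j\psi_j$ for $n\le j<e$. Therefore
$$\frac{\ell(\hat v_e)-\ell(\hat v_n)}\omega\ge\sum_{j=n}^{e-1}\alpha_j\psi_j+\lambda_e\psi_{e-1}-\lambda_n\psi_{n-1}. \tag{15}$$
For $n=s$, the last term is absent and (13) follows. For $n>s$, put $D=t_e-t_n\ge\mu\lambda_n$.

*Case 1: $D\ge K\lambda_e$.* By (7), $\lambda_n\le2D/K$. The right side of (15) is at least
$$\tfrac{c_0}2(D+\lambda_e)-2(\bar V+1)D/K=\tfrac{c_0}2\lambda_e .$$

*Case 2: $D<K\lambda_e$.* By hypothesis, $\theta=0$ or $n\ge s+2$. Thus $V_j\ge V_{n-1}$ for $n-1\le j<e$. For these indices, $X-x_j=O(\eta)$. Since $|h''|\le1$ and $h'(X)\ge c_0$, we have $\psi_j=V_jh'(X)(1+O(\eta))$. For small $\eta$, this yields
$$\psi_j\ge(1-\mu/6)\psi_{n-1},\qquad \psi_{n-1}\ge c_0/2.$$
By (7), $\lambda_n\le\lambda_e+D/2\le\lambda_e+D-\mu\lambda_n/2$, so $\lambda_n\le(1-\mu/3)(D+\lambda_e)$. The right side of (15) is therefore at least $\frac\mu6\psi_{n-1}(D+\lambda_e)\ge c_0\mu\lambda_e/12$. □

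We now fix $\eta=\eta(\mu,\wp)$ so that Lemmas 6 and 7 hold and the error in (9) is at most $1/20$.

**Lemma 8.** *Let $J=2+\lceil2K/\mu\rceil$, $\Lambda\ge16/\mu$ and $q=q(\Lambda)\ge1$. There are a finite-dimensional $F\in\mathcal F_1$, with $Q$ polyhedral, and a unit vector $u_0$ such that*
$$\|u_N\|\ge\frac a2,\qquad \|F(u_N)\|\ge\frac{\eta a}{2\sqrt S},\qquad\text{where } a=\Big(\frac{c\Lambda^4q}{S}\Big)^{\lceil q/J\rceil/2}. \tag{16}$$
*For every schedule, there is also such an example with $a=1$.*

**Proof.** *Stages.* Among the $q$ peaks, select the first and then every $J$-th one. Call them $e_1<\dots<e_m$, where $m=\lceil q/J\rceil$. For the last assertion, select none and put $m=0$.

Set $e_0=-1$ and $e_{m+1}=N$. For $0\le r\le m$, stage $r$ runs from $s_r=e_r+1$ to $e_{r+1}$. Put $S_r=S(s_r,e_{r+1})$ and $\omega_r=\eta S_r^{-1/2}$, so that $\sum_rS_r=S$.

Use (8) on each stage with the following data:

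- for $r=0$, take $\hat u_{-1}=1$ and $\theta=0$;
- for $r\ge1$, take $\hat u_{s_r-1}=0$ and $\theta=\lambda_{s_r}/\alpha_{e_r}$, which is at most $2/\mu$ by (7).

For $1\le r<m$, the skipped peaks give
$$t_{e_{r+1}}-t_{s_r+1}\ge(J-2)\mu\Lambda\ge K\lambda_{e_{r+1}}.$$
Assume for the moment that $e_1>0$. Then Lemma 7 supplies $\nu_r$ and $\phi_r$ for every $r<m$. Let $\nu_m$ be the point mass at $1$.

*The operator.* Regard $\mathbb H_r=L^2(\nu_r;\mathbb C)\oplus\mathbb R$ as a real Euclidean space, and put $\mathbb H=\bigoplus_{r=0}^m\mathbb H_r$. On $\mathbb H_r$, define
$$A(x,t)=(-\mathrm i\omega_r\xi x,0),\qquad w_r=(\tfrac35,\tfrac45),\qquad z_r=(\mathrm i\phi_r/\|\phi_r\|,0)\quad(r<m),$$
where $\frac35$ denotes a constant function. The operator $A$ is skew with $\|A\|\le1/2$. The vectors $w_r$ and $z_r$ together form an orthonormal family.

Starting from $a_0=1$, define successively
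$$p_n=a_r\big(\tfrac35\hat v_n,\tfrac45V_n\big)\in\mathbb H_r\qquad(s_r\le n\le e_{r+1})$$
and, for $r<m$,
$$b_{r+1}=\max_{s_r\le n<e_{r+1}}\langle z_r,p_n\rangle,\qquad \delta_{r+1}=\langle z_r,p_{e_{r+1}}\rangle-b_{r+1},\qquad a_{r+1}=\tfrac14\alpha_{e_{r+1}}\delta_{r+1}.$$
Since $\hat v_{s_r}$ is real, $b_{r+1}\ge0$. By (13) and $\|\phi_r\|\le1$, we have $\delta_{r+1}\gtrsim a_r\omega_r\Lambda$. Hence
$$a_{r+1}\gtrsim a_r\Lambda^2S_r^{-1/2}. \tag{17}$$
On every stage $r\ge1$, (9) and $\alpha_{e_r}\ge16$ give
$$\langle w_r,p_n\rangle\ge a_r\big(\tfrac{16}{25}V_n-\tfrac9{25}(V_n+\tfrac1{20})\big)\ge\tfrac14a_r\ge\delta_r. \tag{18}$$

Define
$$Q=\big\{u:\ \langle z_{r-1},u\rangle-b_r\le\min\{\langle w_r,u\rangle,\delta_r\},\ 1\le r\le m\big\},\qquad F=A+\tfrac12(I-P_Q).$$
Then $Q$ is a polyhedron containing $0$.

To see that $F\in\mathcal F_1$, let group $r$ consist of the imaginary coordinates of $\mathbb H_{r-1}$ and all real coordinates of $\mathbb H_r$, for $0\le r\le m+1$. Each constraint involves only one group, and $A$ couples only consecutive groups. Take $\mathcal X$ and $\mathcal Y$ to be the sums of the even and the odd groups.

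*The penalty.* The planes $\operatorname{span}\{z_{r-1},w_r\}$ are mutually orthogonal. Thus $I-P_Q$ acts separately in each plane and has no component outside their sum. In plane $r$, use the coordinates
$$(\zeta_1,\zeta_2)=(\langle z_{r-1},u\rangle-b_r,\ \langle w_r,u\rangle).$$
The constraint is $\zeta_1\le\min\{\zeta_2,\delta_r\}$. The contribution of this plane to $\frac12(I-P_Q)u$ has three properties.

- (i) It vanishes if $\zeta_1\le0$ and $\zeta_2=0$.
- (ii) At $(\delta_r,0)$ it equals $\frac14\delta_r(z_{r-1}-w_r)$, since the projection is $(\delta_r/2,\delta_r/2)$.
- (iii) If $\zeta_2\ge\delta_r$, it has no $w_r$-component, whatever $\zeta_1$ is, since the projection is $(\min\{\zeta_1,\delta_r\},\zeta_2)$.

*The trajectory.* Start from $u_0=w_0$. We claim that during stage $r$ the $\mathbb H_r$-components of $u_n$ and $v_n$ are $a_r(\frac35\hat u_n,\frac45U_n)$ and $p_n$, while their components in later blocks vanish. No claim is made about earlier blocks.

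The claim holds at $n=0$. Suppose it holds through an index $n$ of stage $r$. By (18) and (iii), plane $r$ contributes nothing to the $\mathbb H_r$-component of $F(v_n)$.

If $n<e_{r+1}$, all later planes contribute zero by (i). Hence $F(v_n)$ has component $Ap_n$ in $\mathbb H_r$ and zero in later blocks, and the next iterates follow (8).

If $n=e_{r+1}$ and $r<m$, then (ii) and (i) show that $F(v_n)$ has component $-\frac14\delta_{r+1}w_{r+1}$ in $\mathbb H_{r+1}$ and zero in later blocks. The $\mathbb H_{r+1}$-components of $u_n$, $u_{n+1}$ and $v_{n+1}$ are therefore
$$0,\qquad a_{r+1}w_{r+1},\qquad \big(1+\wp_{n+1}+\lambda_{n+1}/\alpha_n\big)a_{r+1}w_{r+1}.$$
These are the initial data of stage $r+1$, which proves the claim.

If $e_1=0$, stage $0$ has a single index. In this case take $\nu_0$ to be the point mass at $1$, and set $\phi_0=1$, $u_0=z_0$, $b_1=0$, $\delta_1=1$ and $a_1=\alpha_0/4$. Property (ii) starts stage $1$ as above, and (17) holds because $S_0\ge\Lambda^2$.

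*The estimates.* The $\mathbb H_m$-components of $u_N=v_N$ and $F(u_N)$ are $p_N$ and $Ap_N$. By (9),
$$\|u_N\|\ge\tfrac45a_m,\qquad \|F(u_N)\|\ge\tfrac12\omega_ma_m\ge\frac{\eta a_m}{2\sqrt S}.$$
For $m=0$, we have $a_m=1$. For $m\ge1$, (17) and the arithmetic–geometric mean inequality give $a_m\ge(c\Lambda^4m/S)^{m/2}$. Since $m\ge q/J$, (16) follows after decreasing $c$. □

**Theorem 1.** *There is $\kappa_1=\kappa_1(\mu,\wp)$ with the following property. Let $L>0$, and suppose that a schedule (6) violates at least one of the conditions*
$$\limsup_{N\to\infty}\frac{\#\{n<N:L\lambda_n\ge\Lambda\}}N\le\frac{\kappa_1}{\Lambda^4}\ \text{ for all }\Lambda>0,\qquad\quad \sup_{n\ge1}\frac{\lambda_n}{n^{1/4}}<\infty. \tag{19}$$
*Then there are $F\in\mathcal F_L$ on $\ell^2$, whose bifunction satisfies $(f_1)$–$(f_4)$, and a starting point for which the sequence $\{u_n\}$ of Algorithm 1 is unbounded.*

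**Proof.** Let $\Theta$ be the supremum of $\|u_N\|$ over all $N\ge0$, all finite-dimensional $F\in\mathcal F_1$ and all unit starting points.

If $\Theta=\infty$, choose for each $j\ge1$ an example that reaches norm at least $4^j$, and dilate it by $2^{-j}$. The direct sum of these examples has a square-summable starting point and unbounded iterates. Lemma 1 applies to it. It remains to show that $\Theta<\infty$ implies (19).

Fix $N$ and $\Lambda\ge16/\mu$. If the base $c\Lambda^4q/S$ in (16) exceeds $4$, then it is at most $4\Theta^2$, and $2^{q/J}\le2\Theta$. In every case, therefore,
$$q(\Lambda)\le MS\Lambda^{-4}+M_\Theta\min\{1,S\Lambda^{-4}\}, \tag{20}$$
where $M_\Theta$ may also depend on $\Theta$. Since $\sum_j\min\{\Lambda_j^2,S\Lambda_j^{-2}\}\le3\sqrt S$, Lemma 5 gives, with new constants,
$$\sum_{n<N:\,\lambda_n\ge\Lambda}\lambda_n^2\le MS\Lambda^{-2}+M_\Theta\sqrt S. \tag{21}$$

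Take $\Lambda_*=\max\{16/\mu,2\sqrt M\}$. Since $S>N$, the right side of (21) at $\Lambda_*$ is at most $S/2$ for large $N$. For these $N$,
$$S\le2(N+1)(1+\Lambda_*^2).$$
Dividing (21) by $N\Lambda^2$ now proves the density bound for $\Lambda\ge16/\mu$, with a constant independent of $\Theta$. For smaller $\Lambda$, it is trivial once $\kappa_1\ge(16/\mu)^4$.

Finally, a largest step among the first $N$ occurs at a peak. If its value $\Lambda$ is at least $16/\mu$, then $q(\Lambda)\ge1$, and (20) bounds $\Lambda^4/S$ independently of $N$. This gives the second condition in (19). □

**Theorem 2.** *There is $\kappa_2=\kappa_2(\mu,\wp)>0$ such that, for all $L,R>0$, every $N\ge1$ and every schedule (6), there are a finite-dimensional $F\in\mathcal F_L$ and a starting point with $\|u_0\|=R$ for which Algorithm 1 gives*
$$\|F(u_N)\|\ge\kappa_2\frac{LR}{\sqrt N}.$$

**Proof.** By dilation, take $R=1$. Let $M_0\ge8$ be a large constant. If $S\le M_0N$, use Lemma 8 with $a=1$.

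Otherwise, put $\Lambda^2=S/(4N)$ and $\Lambda_j=2^j\Lambda$. The constant terms in $S$ contribute $N+1\le S/4$, and the steps below $\Lambda$ contribute at most $S/4$. By Lemma 5,
$$S\lesssim\sum_{j\ge0}q(\Lambda_j)\Lambda_j^2\le\frac4{3\Lambda^2}\max_jq(\Lambda_j)\Lambda_j^4 .$$
Thus some $j$ satisfies $q(\Lambda_j)\Lambda_j^4/S\gtrsim S/N$. If $M_0$ is large enough, then $\Lambda_j\ge16/\mu$ and the corresponding base in (16) is at least one. Hence $a\gtrsim\sqrt{S/N}$, and (16) gives $\|F(u_N)\|\gtrsim N^{-1/2}$. □

We turn to sharpness. For the rest of this section, assume
$$\alpha_n=\mu\lambda_n,\qquad \wp_n=\wp\in[0,1/3), \tag{22}$$
and let $F:\mathbb H\to\mathbb H$ be monotone and $1$-Lipschitz. Put
$$g_n=F(v_n),\quad d_n=u_n-u_{n-1},\quad y_n=u_n+\frac{\wp}{1-\wp}d_n,\quad \bar\mu=\frac\mu{1-\wp},\quad \gamma=\frac{\wp^2}{1-\wp}.$$
For $n\ge1$, Algorithm 1 gives
$$y_{n+1}=y_n-\bar\mu\lambda_ng_n,\qquad d_{n+1}=\wp d_n-\mu\lambda_ng_n,\qquad y_n=v_n+\gamma d_n+\lambda_ng_{n-1}. \tag{23}$$
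Writing $\Delta$ for the backward difference, we also have, for $n\ge2$,
$$\Delta v_n=(1+\wp)d_n-\wp d_{n-1}-\lambda_ng_{n-1}+\lambda_{n-1}g_{n-2}. \tag{24}$$

**Lemma 9.** *There is $\kappa=\kappa(\mu,\wp)>0$ such that, with $E(y,d)=\|y\|^2+\kappa\|d\|^2$, any vectors satisfying (23) obey*
$$E(y_{n+1},d_{n+1})\le E(y_n,d_n)-2\bar\mu\lambda_n\langle g_n,v_n\rangle-c\big(\|d_n\|^2+\lambda_n^2\|g_n\|^2\big)+M\lambda_n^2\|\Delta g_n\|^2.$$

**Proof.** Since $\wp<1/3$,
$$\bar\mu(1+2\gamma)\le\frac{1-\wp+2\wp^2}{(1-\wp)^2}<2.$$
Choose $\varepsilon>0$ with $\bar\mu(1+2\gamma+\varepsilon)<2-\varepsilon$, and put $\kappa=(\gamma+\varepsilon)/(1-\wp)$. Expand $\|y_{n+1}\|^2$ by (23), and use
$$\begin{aligned}-2\bar\mu\lambda_n\langle g_n,d_n\rangle&\le\bar\mu^2\lambda_n^2\|g_n\|^2+\|d_n\|^2,\\ -2\langle g_n,g_{n-1}\rangle&\le-(2-\varepsilon)\|g_n\|^2+\varepsilon^{-1}\|\Delta g_n\|^2,\\ \|d_{n+1}\|^2&\le\wp\|d_n\|^2+(1-\wp)\bar\mu^2\lambda_n^2\|g_n\|^2.\end{aligned}$$
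In the resulting bound for the increment of $E$, the coefficient of $\|d_n\|^2$ is $-\varepsilon$. That of $\lambda_n^2\|g_n\|^2$ is $\bar\mu[\bar\mu(1+2\gamma+\varepsilon)-2+\varepsilon]<0$. □

The next lemma plays the role of the decreasing residual potentials of [12,13], which concern $\mu=1$ and $\wp=0$.

**Lemma 10.** *Let $\tau\in(0,1]$ be sufficiently small in terms of $\mu$ and $\wp$, and put $R_n=\|d_n\|^2+\tau^2\|g_n\|^2$. If $e'\ge0$, $e-e'\ge14$ and $\lambda_n=\tau$ for $e'<n<e$, then*
$$R_{e-1}+R_{e-2}\lesssim\frac1{e-e'}\sum_{e'<n<e}R_n .$$

**Proof.** Define
$$G_n=\langle g_n-g_{n-2},v_n-v_{n-2}\rangle\ge0,\qquad Z_n=\|\Delta d_n\|^2+\tau^2\|\Delta g_n\|^2+\tau G_n,$$
$$W_n=E(\Delta y_n,\Delta d_n)+E(y_n-y_{n-2},d_n-d_{n-2}).$$
Let $e'+7\le n<e$ and $j\in\{n-1,n\}$. Lemma 2 for the pair $v_j,v_{j-2}$ and the Lipschitz condition give $\|\Delta^2g_j\|\le2\sqrt{G_j}+\|\Delta^2v_j\|$. With (24), this yields
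$$\tau^2\|\Delta^2g_j\|^2\lesssim\tau(Z_j+Z_{j-1}+Z_{j-2}).$$

Since the steps are constant, the differences of lag one and of lag two both satisfy (23). Apply Lemma 9 to each and add. The error terms involve $\Delta^2g_n$ and $\Delta^2g_n+\Delta^2g_{n-1}$. Using $\langle\Delta g_n,\Delta v_n\rangle\ge0$, we obtain
$$W_{n+1}\le W_n-cZ_n+M\tau(Z_n+Z_{n-1}+Z_{n-2}+Z_{n-3}).$$
If $M\tau\le c/4$, then
$$\Gamma_n=W_n+\tfrac c4(3Z_{n-1}+2Z_{n-2}+Z_{n-3})$$
is nonincreasing for $e'+7\le n\le e$.

In this range, $\Delta y_n=-\bar\mu\tau g_{n-1}$ and $\Delta d_n=-(1-\wp)d_{n-1}-\mu\tau g_{n-1}$. Hence $E(\Delta y_n,\Delta d_n)$ is comparable to $R_{n-1}$. Using also $G_j\le\|v_j-v_{j-2}\|^2$ and (24), we find
$$R_{n-1}\lesssim\Gamma_n\lesssim R_{n-1}+\dots+R_{n-6}.$$
Thus $R_{e-1}+R_{e-2}\lesssim\Gamma_{e-1}\le\Gamma_n$ for $e'+7\le n<e$. Average over these indices. □

**Theorem 3.** *Assume (22) and $C=\mathbb H$. There are $\tau_0\in(0,1)$ and $\kappa_3$, depending only on $\mu$ and $\wp$, with the following property. Let $0<\tau\le\tau_0$. Suppose that $L\lambda_n=\tau$ except at indices $e_1<e_2<\cdots$, where $L\lambda_{e_j}\ge1$ and*
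$$e_j-e_{j-1}\ge\kappa_3\tau^{-2}(L\lambda_{e_j})^4\qquad(j\ge2). \tag{25}$$
*Then, for every monotone $L$-Lipschitz $F:\mathbb H\to\mathbb H$ with a zero, the sequences $\{u_n\}$, $\{\rho_n\}$ and $\{v_n\}$ of Algorithm 1 converge weakly to the same zero of $F$.*

**Proof.** Take $\kappa_3\ge14$. Let $F(p)=0$ and $E_n=E(y_n-p,d_n)$. Apply Lemma 9 to $y_n-p$ and $v_n-p$. We have $\langle g_n,v_n-p\rangle\ge0$ and $\|\Delta g_n\|\le\|\Delta v_n\|$. Also $\|d_{e_j}\|^2\le2R_{e_j-1}$ for $j\ge2$. By (24), for $n\ge e_1+2$,
$$E_{n+1}\le E_n-cR_n+M\tau^2(R_n+R_{n-1}+R_{n-2})+\chi_n. \tag{26}$$
Here $\chi_n=M\tau^{-2}\lambda_{e_j}^4(R_{e_j-1}+R_{e_j-2})$ for $n\in\{e_j,e_j+1\}$ with $j\ge2$, and $\chi_n=0$ otherwise.

Choose $\tau_0$ so that Lemma 10 applies and $3M\tau_0^2\le c/4$. If $\kappa_3$ is large enough, Lemma 10 and (25) give
$$\chi_{e_j}+\chi_{e_j+1}\le\frac c4\sum_{e_{j-1}<n<e_j}R_n.$$
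Summing (26) shows that $\sum R_n<\infty$, and then $\sum\chi_n<\infty$. Consequently, $E_n$ converges, and $d_n$, $g_n$ and $\lambda_ng_{n-1}$ tend to zero.

It follows that $y_n-u_n$, $\rho_n-u_n$ and $v_n-u_n$ tend to zero, and that $\|u_n-p\|$ converges. If $z$ is a weak cluster point of $\{u_n\}$, passing to the limit in $\langle F(x)-g_n,x-v_n\rangle\ge0$ gives $\langle F(x),x-z\rangle\ge0$ for all $x$. Taking $x=z-tF(z)$ and $t\downarrow0$ gives $F(z)=0$. Lemma 3 completes the proof. □

Theorems 1 and 3 determine the order of the shortest safe period for resets.

**Corollary 1.** *Assume (22) and $C=\mathbb H$, and let $0<\tau\le\tau_0$ and $\lambda_0\ge1/L$. Put $\lambda_n=\lambda_0$ when $m$ divides $n$, and $\lambda_n=\tau/L$ otherwise.*

- *(i) If $m\ge\kappa_3\tau^{-2}(L\lambda_0)^4$, then Algorithm 1 converges weakly to a solution of every solvable monotone $L$-Lipschitz equation.*
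- *(ii) If $m<(L\lambda_0)^4/\kappa_1$, then its iterates are unbounded for some starting point and some such equation whose bifunction satisfies $(f_1)$–$(f_4)$.*

## 4. Applications

Zero steps are allowed in (6), so the lower bounds also cover Korpelevich's method with prescribed steps:
$$x_{k+1}=x_k-\gamma_k'F\big(x_k-\gamma_kF(x_k)\big),\qquad \gamma_k\ge0,\quad \mu\gamma_k\le\gamma_k'\le\gamma_k. \tag{27}$$
Indeed, take $\wp_n=0$, $\lambda_{2k}=\alpha_{2k}=0$, $\lambda_{2k+1}=\gamma_k$ and $\alpha_{2k+1}=\gamma_k'$. Then $u_{2k}=u_{2k+1}=x_k$.

**Corollary 2.** *Consider monotone $L$-Lipschitz operators on Hilbert spaces and starting points within distance $R$ of a zero. With the infimum taken over all prescribed steps in (27),*
$$\kappa_2(\mu,0)\frac{LR}{\sqrt{2N}}\le\inf_{\gamma,\gamma'}\ \sup_{F,\,x_0}\|F(x_N)\|\le\frac{2LR}{\sqrt{N+1}}.$$
*The lower bound already holds for finite-dimensional saddle functions of the form (4).*

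**Proof.** Apply Theorem 2 with $2N$ iterations. For the upper bound, it is proved in [11] that constant equal steps $0<\gamma\le1/(\sqrt2L)$ give
$$\|F(x_N)\|^2\le\frac{R^2}{\gamma^2(1-L^2\gamma^2)(N+1)}.$$
Take $\gamma=1/(\sqrt2L)$. □

Hence the acceleration found in [16] for biaffine problems does not extend to smooth convex–concave problems within the family (27).

**Corollary 3.** *If, for some $\Lambda>0$, the set $\{k:L\gamma_k\ge\Lambda\}$ has upper density greater than $2\kappa_1(\mu,0)\Lambda^{-4}$, then (27) has an unbounded trajectory for some saddle function (4) on $\ell^2$.*

**Proof.** Inserting the zero steps halves the upper density. Apply Theorem 1. □

## 5. Illustrations

**Example 1.** Let $k(n)$ be the exponent of $2$ in $n+1$, and put $L\lambda_n=\tau b^{k(n)}$ with $\tau>0$ and $b>1$. The silver step sizes [10] grow in this pattern with $b=1+\sqrt2$. The steps with $L\lambda_n\ge\tau b^j$ have density $2^{-j}$. If $b>2^{1/4}$, then (19) fails for large $j$. Algorithm 1 is therefore unbounded on some monotone problem, however small $\tau$ is.

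**Example 2.** Under (22), take $0<\tau\le\tau_0$ and put $L\lambda_n=(\tau^2n/(2\kappa_3))^{1/4}$ when $n$ is a sufficiently large power of two. Put $L\lambda_n=\tau$ otherwise. Condition (25) holds, so Theor'em 3 gives weak convergence although the steps are unbounded. The exponent $1/4$ in (19) is thus also sharp.

## 6. Conclusions

For prescribed schedules (6), boundedness on all solvable monotone Lipschitz problems limits the density of steps of length at least $\Lambda/L$ to order $\Lambda^{-4}$. No such schedule improves the worst-case last-iterate residual $N^{-1/2}$. These obstructions hold for any class of equilibrium problems that contains our saddle examples.

The matching convergence theorem is proved for unconstrained monotone equations with a constant step ratio and constant inertia below $1/3$. We have not treated steps chosen from the iterates, and in particular we do not determine when the adaptive rule of [7] resets. Negative steps, step ratios tending to zero and inertia tending to one also lie outside our lower bounds.
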